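# COORDINATEWISE M-ESTIMATORS IN LINEAR MODELS WITH MANY RESPONSES AND SYMMETRIC ERRORS

Claude

*Autonomous unpublished manuscript*

Singer and Sen (1983) obtained the normal limit of the coordinatewise M-estimator for fixed numbers $r$ of regressors and $p$ of responses. Here both numbers grow, and the design enters only through its largest leverage $h$. We treat monotone scores of Huber's type, and symmetric error marginals with locally positive Lipschitz densities. Suppose that $h\log(2r)\to0$, that the scales are known, and that the score vector has a well-conditioned covariance matrix and bounded third moments in every direction. Then, with no other restriction on the dependence among the responses, every linear contrast has its classical normal limit if $ph^{3/2}\to0$ for Huber's score, or $ph^2\to0$ for smooth scores. Neither condition can be relaxed, even with normal marginals and uncorrelated scores. Discretized scale estimates with error $\delta$ add the condition $p\delta^2\to0$. We also give a simultaneous normal approximation for exponentially many contrasts that each involve one response.

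*AMS subject classifications:* 62E20, 62F35, 62H12.

*Key words and phrases:* Asymptotic linearity, increasing dimension, leverage, robust regression, second-order expansion.

## 1. INTRODUCTION

We study the model

$$Y=X\beta+\varepsilon, \tag{1.1}$$

in which $Y$ is $n\times p$, the design $X$ is a nonrandom $n\times r$ matrix of rank $r$, and the rows of $\varepsilon$ are independent and identically distributed. The coordinatewise M-estimator fits a robust regression to each column of $Y$. Singer and Sen (1983, Theorems 3.1 and 3.2) established its asymptotic linearity and normality for fixed $r$ and $p$. Koenker and Portnoy (1990) and Bai, Rao and Wu (1992) developed the fixed-dimensional theory further.

For a single response, much is known about growing $r$. Let $h$ be the largest diagonal element of the hat matrix. Huber (1973) proved normality of all contrasts when $hr^2\to0$, and Yohai and Maronna (1979) when $hr^{3/2}\to0$. Portnoy (1985) allowed $(r\log n)^{3/2}/n\to0$ for sufficiently regular designs. Mammen (1989) gave an expansion for smooth scores under $hn^{1/3}(\log n)^{2/3}\to0$. Lei, Bickel and El Karoui (2018) treated individual coefficients with $r$ proportional to $n$, for smooth strongly convex losses and under further design conditions.

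For many responses, Zhou, Bose, Fan and Liu (2018) and Chen and Zhou (2020) studied multiple tests based on Huber regressions. Belloni, Chernozhukov and Kato (2015) gave normal approximations over rectangles for many Z-estimators. These results do not cover a contrast that combines all the responses. For such a contrast, general theories of increasing dimension (He and Shao, 2000; Gauss and Nagler, 2024) typically require the squared number of parameters to be $o(n)$. Adding first-order expansions by the triangle inequality leaves an error of order $(ph)^{1/2}$ at best, and so cannot go beyond $p=o(n)$ even for fixed $r$.

We determine how many responses such a contrast may involve, a question for which we know of no earlier answer. Under the symmetry and regularity assumptions of section 2, with known scales, the sharp conditions are

$$ph^{3/2}\to0\ \ \text{for Huber's score},\qquad ph^2\to0\ \ \text{for smooth scores}.$$

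The only other growth condition is $h\log(2r)\to0$. When $h$ is of order $r/n$, this permits $r\log(2r)=o(n)$ together with $p=o\{(n/r)^{3/2}\}$ or $p=o\{(n/r)^2\}$. The errors need no moments, joint density or Fisher information. Our class of scores is narrower than that of Singer and Sen; in particular, jumps are excluded. Asymmetric errors and their Maronna-type estimator are not treated.

Section 2 gives the definitions and assumptions. Section 3 presents a second-order expansion, proved in appendix A, and derives the limit law of the contrasts. Section 4 concerns many contrasts taken simultaneously. Section 5 shows that the growth conditions on $p$ are sharp.

The quadratic term of our expansion is the classical one (Huber, 1973; Mammen, 1989). The new element is a remainder bound of the right order for arbitrary designs and scores with corners. From Lei et al. (2018) we borrow the idea of differentiating the estimator as a function of Gaussian variables. Our deletion argument is a variant of the leave-one-out method of El Karoui et al. (2013).

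We use the following notation:

i) $x_k^T$ is the $k$th row of $X$, $\Pi=X(X^TX)^{-1}X^T$, $h_k=\Pi_{kk}$ and $h=\max_kh_k$. Thus $\sum_l\Pi_{kl}^2=h_k$ and $r=\sum_kh_k\le nh$.

ii) $|\cdot|$ is the Euclidean or Frobenius norm, $\langle A,B\rangle=\operatorname{tr}A^TB$, and $\circ$ is the entrywise product.

iii) $c$ and $C$ are positive constants that may change from line to line. They depend only on the score and on the constants in the assumptions.

## 2. DEFINITIONS AND ASSUMPTIONS

Everything except the score $\psi$ may depend on $n$. Let $\sigma_j>0$ be a scale parameter for response $j$. For $s>0$, let $\hat\beta_j(s)$ be any measurable solution of

$$\sum_{k=1}^nx_k\,\psi\{(Y_{kj}-x_k^T\hat\beta_j(s))/(s\sigma_j)\}=0, \tag{2.1}$$

and put $B_j(s)=\sigma_j^{-1}(X^TX)^{1/2}\{\hat\beta_j(s)-\beta_j\}$. Given scale estimates $\hat\sigma_j$, let $\hat s_j=\hat\sigma_j/\sigma_j$, and let $\hat\beta$ and $\hat B$ have columns $\hat\beta_j(\hat s_j)$ and $B_j(\hat s_j)$. Known scales correspond to $\hat s_j=1$. By equivariance we take $X^TX=I$, $\beta=0$ and $\sigma_j=1$ from now on.

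Write $\psi_s(x)=s\psi(x/s)$, $\gamma_j(s)=E\psi_s'(\varepsilon_{1j})$ and $\eta_{kj}(s)=\psi_s'(\varepsilon_{kj})-\gamma_j(s)$. Define

$$L_j(s)=\frac1{\gamma_j(s)}\sum_kx_k\psi_s(\varepsilon_{kj}),\qquad Q_j(s)=-\frac1{\gamma_j(s)^2}\sum_{k\ne l}x_k\eta_{kj}(s)\Pi_{kl}\psi_s(\varepsilon_{lj}).$$

The argument is omitted when $s=1$, and $L$ and $Q$ are the matrices with columns $L_j$ and $Q_j$. Let $\phi_k\in\mathbb R^p$ have entries $\psi(\varepsilon_{kj})/\gamma_j$, and let $\Omega=E\phi_1\phi_1^T$. In the present units, $\Omega$ is the matrix $W^{-1}\Phi W^{-1}$ of Singer and Sen.

The assumptions are as follows, with $k_0$ as in C1.

**A1.** Each $\varepsilon_{1j}$ is symmetric about zero. On $[-M,M]$, where $M=3k_0$, it has a density that is bounded away from zero and Lipschitz, uniformly in $j$ and $n$.

**A2.** For every unit vector $u\in\mathbb R^p$, $u^T\Omega u\ge c$ and $E|u^T\phi_1|^3\le C$.

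**B.** $h\log(2rp)\to0$.

**C1.** $\psi$ is odd, nondecreasing and Lipschitz, and is constant on $[k_0,\infty)$. Its derivative, taken in an even version, has bounded variation and is bounded away from zero near the origin.

**C2.** C1 holds and $\psi'$ is Lipschitz.

**D.** Each $\log\hat s_j$ takes values in a nonrandom set whose points are at least $\delta$ apart, and $E|\log\hat s_j|^4\le C\delta^4$.

**We put $\alpha=1$ under C1; under C2 we may take $\alpha=2$.** Huber's score $\psi(x)=\max\{-k_0,\min(x,k_0)\}$ satisfies C1. A scale estimator that obeys the moment bound in D satisfies all of D once $\log\hat\sigma_j$ is rounded to a multiple of $\delta$. This is Le Cam's discretization device.

Two numbers measure the dependence among the responses. The first is the largest eigenvalue $\lambda$ of $\Omega$, which is bounded under A2. The second is $\kappa$. In general we set $\kappa=p$. If a row of $\varepsilon$ has the same law as its negative, we instead let $\kappa\le p$ be the smallest number such that

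$$E\Big\{\sum_jg_j(\varepsilon_{1j})\Big\}^2\le\kappa\sum_jEg_j(\varepsilon_{1j})^2\quad\text{for all odd square-integrable }g_j. \tag{2.2}$$

For scale mixtures of a normal law with correlation matrix $P$, including the multivariate $t$ laws, $\kappa\le\lambda_{\max}(P)$. To see this, condition on the mixing variable, expand in Hermite polynomials, and use Schur's inequality $\lambda_{\max}(P\circ\cdots\circ P)\le\lambda_{\max}(P)$; compare Guo and Zhang (2022).

## 3. ASYMPTOTIC PROPERTIES OF LINEAR CONTRASTS

The basic result is an expansion of one column. Its proof is in appendix A.

**THEOREM 3.1.** *Assume A1 and C1 or C2, and let $h\le c$. For each $j$ and $s\in[1/2,2]$ there is a random vector $R_j(s)$ with*

$$E\{a^TR_j(s)\}^2\le Ch^{1+\alpha/2}|a|^2\qquad(a\in\mathbb R^r) \tag{3.1}$$

*such that, outside an event of probability at most $C(r/h)e^{-c/h}$, the solution of (2.1) is unique and*

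$$B_j(s)=L_j(s)+Q_j(s)+R_j(s). \tag{3.2}$$

*The vector $R_j(s)$ is an odd function of the $j$th column of $\varepsilon$. It otherwise depends only on auxiliary random variables, which are independent of $\varepsilon$ and independent and identically distributed across columns.*

Our main theorem follows from this expansion.

**THEOREM 3.2.** *Assume A1, B and C1 or C2. Let $A$ be any sequence of nonrandom $r\times p$ matrices with $|A|=1$.*

*i) If the scales are known, then $\langle A,\hat B-L\rangle=O_P\{(\lambda h+\kappa h^{1+\alpha/2})^{1/2}\}$.*

*ii) If D holds and $p\delta^2\to0$, then $\langle A,\hat B-L\rangle=O_P\{(\lambda h+ph^{1+\alpha/2}+p\delta^2)^{1/2}\}$.*

*Suppose also that A2 holds, and that $\kappa h^{1+\alpha/2}\to0$ in case i), or $ph^{1+\alpha/2}\to0$ in case ii). Then*

$$\langle A,\hat B\rangle/(\operatorname{tr}A\Omega A^T)^{1/2}\ \xrightarrow{d}\ N(0,1). \tag{3.3}$$

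*Proof.* Let $a_j$ be the columns of $A$, and let $g_k\in\mathbb R^p$ have entries $(a_j^Tx_k)\eta_{kj}/\gamma_j$. Then $\langle A,Q\rangle=-\sum_{k\ne l}\Pi_{kl}g_k^T\phi_l$. Terms that belong to different unordered pairs are uncorrelated, so

$$E\langle A,Q\rangle^2\le2\lambda\sum_{k\ne l}\Pi_{kl}^2E|g_k|^2\le C\lambda h. \tag{3.4}$$

In case i), B implies that (3.2) holds for all $j$ with probability tending to one. By (3.1), it suffices to show that $G_j=a_j^TR_j(1)$ satisfies

$$E\Big(\sum_jG_j\Big)^2\le\kappa\sum_jEG_j^2. \tag{3.5}$$

For $\kappa=p$ this is the Cauchy–Schwarz inequality. Otherwise, fix the auxiliary variables and let $P_l$ average over the two signs of row $l$. The $P_l$ are commuting orthogonal projections, and $P_1\cdots P_nG_j=0$ because $G_j$ is odd. Hence

$$G_j=\sum_lG_{jl},\qquad G_{jl}=(I-P_l)P_{l+1}\cdots P_nG_j,$$

and terms with different $l$ are orthogonal. Given the other rows, $G_{jl}$ is an odd function of $\varepsilon_{lj}$. Applying (2.2) for each $l$ proves (3.5).

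In case ii), all the $\hat s_j$ lie in $[1/2,2]$ with probability at least $1-Cp\delta^4\to1$. On this interval, A1 and the conditions on $\psi$ give

$$\sup_x|\psi_s(x)-\psi(x)|+|\gamma_j(s)-\gamma_j|\le C|s-1|,\qquad E\{\eta_{1j}(s)-\eta_{1j}\}^2\le C|s-1|^\alpha. \tag{3.6}$$

Here we have used $E|\psi'(\varepsilon_{1j}/s)-\psi'(\varepsilon_{1j})|\le C|s-1|\int|t|\,|d\psi'(t)|$. Put

$$D_j(s)=a_j^T\{L_j(s)-L_j+Q_j(s)-Q_j+R_j(s)\}.$$

Orthogonality as in (3.4), together with (3.1) and (3.6), yields

$$ED_j(s)^2\le C|a_j|^2\{|s-1|^2+h|s-1|^\alpha+h^{1+\alpha/2}\}\le C|a_j|^2\{(\log s)^2+h^{1+\alpha/2}\}.$$

By D and the Cauchy–Schwarz inequality,

$$\sum_sP(\hat s_j=s)^{1/2}(1+|\log s|/\delta)\le C.$$

Now apply the Cauchy–Schwarz inequality on each event $\{\hat s_j=s\}$, $s\in[1/2,2]$, and sum. This gives

$$E\big[|D_j(\hat s_j)|;\ \hat s_j\in[1/2,2]\big]\le C|a_j|\{\delta+h^{(2+\alpha)/4}\}.$$

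In the same way, the probability that $\hat s_j\in[1/2,2]$ and (3.2) fails at $\hat s_j$ is at most $C(r/h)^{1/2}e^{-c/h}=o(1/p)$. Since $\sum_j|a_j|\le p^{1/2}$, assertion ii) follows.

Finally, $\langle A,L\rangle=\sum_kx_k^TA\phi_k$ has variance $\operatorname{tr}A\Omega A^T$. Under A2 this is at least $c$, while the third absolute moments of the summands add up to at most $C\sum_k|A^Tx_k|^3\le Ch^{1/2}$. Lyapunov's theorem gives (3.3). ∎

If $ph^{1+\alpha/2}\to0$, assumption B reduces to $h\log(2r)\to0$. If the scales are known and $\kappa$ is bounded, B is the only growth condition, and $p$ may be $\exp\{o(1/h)\}$.

The theorem applies to hypotheses $K_1\beta K_2=0$, where $K_1$ ($r_0\times r$) and $K_2$ ($p\times p_0$) have fixed ranks $r_0$ and $p_0$ but may involve all regressors and responses. Under the conditions for (3.3), the Cramér–Wold device shows that the Wald statistic for $K_1\hat\beta K_2$, formed with the true asymptotic covariance, has the null limit $\chi^2_{r_0p_0}$. We do not study the estimation of that covariance.

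## 4. SIMULTANEOUS APPROXIMATION OF MANY CONTRASTS

When each contrast involves a single response, the number of responses matters only through its logarithm, and neither A2 nor D is needed. Let $a_1,\dots,a_m\in\mathbb R^r$ be unit vectors and $j_1,\dots,j_m$ column indices. Put $N=2mnp$ and $\ell=\log N$. The following linearity result is proved in appendix B.

**THEOREM 4.1.** *Assume A1 and C1 or C2, and let $h\ell\le c$. With probability at least $1-C/N$, equation (2.1) has a unique solution for all $j$ and all $s\in[1/2,2]$, and*

$$|a_i^T\{B_{j_i}(s)-L_{j_i}\}|\le C\ell^{1/2}\{(h\ell)^{\alpha/4}+|s-1|\}\qquad(i\le m,\ 1/2\le s\le2).$$

**THEOREM 4.2.** *Assume A1 and C1. Let $S=(a_i^T\hat B_{j_i})_{i\le m}$, and let $Z$ be centered normal with covariances $a_i^Ta_{i'}\Omega_{j_ij_{i'}}$. For any scale estimates, any $\delta\in[0,1/2]$ and any rectangle $\mathcal R\subset\mathbb R^m$,*

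$$|P(S\in\mathcal R)-P(Z\in\mathcal R)|\le C\{(h\ell^5)^{1/4}+\delta\ell\}+P\big(\max_j|\hat s_j-1|>\delta\big).$$

*Proof.* We may assume $h\ell\le c$, since otherwise the bound is trivial. We use two results from Chernozhukov, Chetverikov, Kato and Koike (2023; Theorem 3.1 and Proposition 3.1 of the arXiv version). Consider $n^{-1/2}$ times a sum of $n$ independent centered $m$-vectors with entries bounded by $b_n\ge1$, and suppose that its coordinate variances lie in $[c,C]$. Its rectangle probabilities then differ from those of the matching normal law by at most $C\{b_n^2\log^5(2mn)/n\}^{1/4}$. Moreover, moving the faces of a rectangle by $t$ changes its normal probability by at most $Ct\{\log(2m)\}^{1/2}$ (Nazarov's inequality).

Apply the first result to $(a_i^TL_{j_i})_{i\le m}$ with $b_n=C(nh)^{1/2}$. Apply the second with $t=C\ell^{1/2}\{(h\ell)^{1/4}+\delta\}$, and use Theorem 4.1 and $1/N\le h$. ∎

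No optimality is claimed for the powers of $\ell$.

## 5. SHARPNESS OF THE GROWTH CONDITIONS

Uncorrelated scores keep the quadratic terms in (3.2) from accumulating, by (3.4). They do not have this effect on the remainders. The next theorem, proved in appendix C, exploits this.

**THEOREM 5.1.** *Let $\psi$ be Huber's score, with $\alpha=1$, or any three times continuously differentiable score satisfying C2, with $\alpha=2$. Let $F$ be any fixed law satisfying A1, for instance the standard normal. Take known scales and a balanced one-way layout with $r\ge1$ cells, and suppose that*

$$h\to0,\qquad\liminf ph^{1+\alpha/2}>0.$$

*Then there are centrally symmetric error laws with all marginals equal to $F$, satisfying A2 with $\Omega$ a multiple of the identity, and matrices $A$ with $|A|=1$, for which (3.3) fails.*

The condition $p\delta^2\to0$ cannot be dropped under D either. Take Huber's score, the location model, independent columns with law $F$, $p=n$ and $\delta=n^{-1/2}$. Let $\hat s_j$ be whichever of $e^{\pm\delta}$ gives the larger $L_j(s)$.

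The function $\psi_s/\gamma_j(s)$ has slope $1/\gamma_j(s)$ near zero and tail value $sk_0/\gamma_j(s)$. Its versions at $s=e^{\pm\delta}$ therefore differ by at least $c\delta$ in $L^2(F)$, and by at most $C\delta$ uniformly. Comparing second and fourth moments gives $E|L_j(e^\delta)-L_j(e^{-\delta})|\ge c\delta$. The independent variables $L_j(\hat s_j)-L_j$ thus have mean at least $c\delta$ and variance $O(\delta^2)$. By the bounds in the proof of Theorem 3.2, the terms $Q_j(\hat s_j)$ and $R_j(\hat s_j)$ contribute $O_P(n^{-1/4})$ to $p^{-1/2}\sum_j\hat B_j$. This contrast is therefore shifted by an amount bounded away from zero, although $ph^{3/2}\to0$.

## APPENDIX A

The inequalities of Efron–Stein, Hoeffding and Bernstein, the bounded differences inequality, and the Gaussian Poincaré and concentration inequalities are used in their standard forms (Boucheron, Lugosi and Massart, 2013).

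*Proof of Theorem 3.1.* Fix $j$ and $s$, drop both from the notation, and write $\psi$ for $\psi_s$. Multiplying $\psi$ by a constant, we may assume $0\le\psi'\le1$. Choose a constant $b>0$, independent of $s$, such that $\psi'\ge c$ on $[-3b,3b]$ and $\psi'=0$ outside $[-M+5b,M-5b]$. Note that $\gamma\ge c$.

**Step 1: Conditioning.** Let $f$ be the density in A1 and let $f_0(x)=(b-|x|)_+/b^2$. Choose a constant $\pi_0>0$ with $\pi_0f_0\le f/2$. Using independent auxiliary uniform variables, put $k$ into a set $J$ with probability $\pi_0f_0(\varepsilon_k)/f(\varepsilon_k)$, read as zero when $|\varepsilon_k|\ge b$. Sign changes of the errors leave $J$ unchanged.

Given $J$, the errors are independent and symmetric. Their density is $f_0$ for $k\in J$, and is $(f-\pi_0f_0)/(1-\pi_0)\ge c$ on $[-M,M]$ for $k\notin J$. Both densities are bounded and Lipschitz on $[-M,M]$.

The matrices $1\{k\in J\}x_kx_k^T$ are independent and positive semidefinite, have norm at most $h$, and have expectations that sum to $\pi_0I$. The matrix Chernoff inequality (Tropp, 2012) gives

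$$P(\mathcal G^c)\le re^{-\pi_0/(8h)},\qquad\mathcal G=\Big\{\sum_{k\in J}x_kx_k^T\ge\tfrac12\pi_0I\Big\}. \tag{A.1}$$

We work on $\mathcal G$ and write $E_*$ for $E(1_{\mathcal G}\,\cdot)$. The symbols $E_k$ and $\operatorname{Var}_k$ refer to integration over $\varepsilon_k$, given $J$ and the other errors.

Truncating the errors at $\pm M$ changes neither $L$, nor $Q$, nor equation (A.2) below, so we truncate them. Given $J$, each error is then distributed as an odd $C$-Lipschitz function of a standard normal variable, by the quantile transformation. For $k\notin J$ this follows from the lower bound on the density. For $k\in J$ the derivative of the transformation at $z\ge0$ is $b\Phi'(z)/[2\{1-\Phi(z)\}]^{1/2}$, which is bounded; here $\Phi$ is the normal distribution function.

Consequently $\operatorname{Var}_kg(\varepsilon_k)\le CE_kg'(\varepsilon_k)^2$. Also, an odd $K$-Lipschitz function of the errors exceeds $t$ in absolute value with conditional probability at most $2e^{-ct^2/K^2}$.

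**Step 2: A strongly convex problem.** Let $\chi$ be smooth and odd, with $0\le\chi'\le1$, $|\chi|\le b$, and $\chi(u)=u$ for $|u|\le b/2$. Define $T$ by

$$\sum_kx_k\{\psi(e_k)-u_k+\chi(u_k)\}=0,\qquad u_k=x_k^TT,\quad e_k=\varepsilon_k-\chi(u_k). \tag{A.2}$$

Each expression in braces is nonincreasing in $u_k$. For $k\in J$ it decreases at rate at least $c$, because $|e_k|\le2b$. On $\mathcal G$ the left side is therefore minus the gradient of a $c$-strongly convex function. Thus $T$ exists, is unique, and is odd in the errors. Set

$$R=1_{\mathcal G}(T-L-Q).$$

In bounding $T$ and $R$ we may assume that $\psi$ is smooth. Indeed, convolution with a narrow even kernel preserves all the bounds that we use:

- $\psi'\ge c$ on $[-2b,2b]$, and $\psi'=0$ outside $[-M+4b,M-4b]$;
- $\int|\psi''|\le C$, and $|\psi''|\le C$ under C2.

As the kernel shrinks, $T$ converges by strong convexity, and $L$ and $Q$ converge almost surely. Fatou's lemma then transfers the moment and tail bounds.

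The Hessian of the convex function is

$$H=\sum_kd_kx_kx_k^T\ge cI,\qquad d_k=\psi'(e_k)\chi'(u_k)+1-\chi'(u_k).$$

For a unit vector $a$, implicit differentiation gives

$$\partial(a^TT)/\partial\varepsilon_l=z_l\psi'(e_l),\qquad z=XH^{-1}a,\quad|z|\le C. \tag{A.3}$$

Hence $P(|u_k|>t\mid J)\le2e^{-ct^2/h_k}$. Since $e^{-xy}\le e^{-x}/y$ for $x,y\ge1$, summation gives

$$P(\max_k|u_k|>t\mid J)\le2(r/h)e^{-ct^2/h}\qquad(ct^2\ge h). \tag{A.4}$$

If $\max_k|u_k|\le b/2$, then $T$ solves (2.1). It is the only solution, because the convex criterion associated with (2.1) is strictly convex near $T$. With (A.1) and (A.4), this proves every assertion except (3.1).

**Step 3: Removing one or two observations.** For a set $\mathcal I$ of at most two indices, let $T^{\mathcal I}(w)$ solve (A.2) with $\psi(e_i)$ replaced by a constant $w_i$ for $i\in\mathcal I$. This vector does not involve $\varepsilon_i$, $i\in\mathcal I$, and it equals $T$ when $w_i=\psi(e_i)$. For small $h$ its Hessian $H^{\mathcal I}$ is still at least $cI$. Thus $T^{\mathcal I}(w)$ is $C$-Lipschitz in the errors, and

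$$\partial(x_k^TT^{\mathcal I})/\partial w_i=x_k^T(H^{\mathcal I})^{-1}x_i=O(h).$$

This derivative is nonnegative when $k=i$.

Put $V_k(w)=\chi\{x_k^TT^{\{k\}}(w)\}$ and $V_k=V_k(0)$. The variable $V_k$ is odd and $Ch^{1/2}$-Lipschitz in the errors, so

$$\chi(u_k)=V_k(\psi(e_k))=V_k+O(h),\qquad E_*V_k^4\le Ch^2. \tag{A.5}$$

The map $t\mapsto t+V_k(\psi(t))$ is strictly increasing and sends $e_k$ to $\varepsilon_k$. Therefore $\xi_k=\psi'(e_k)-\psi'(\varepsilon_k)$ has the exact representation

$$\xi_k=-\int\psi''(t)\big[1\{\varepsilon_k\le t+V_k(\psi(t))\}-1\{\varepsilon_k\le t\}\big]\,dt. \tag{A.6}$$

Let $\operatorname{osc}(x,t)$ be the oscillation of $\psi'$ on $[x-t,x+t]$. Then

$$E_k\operatorname{osc}(\varepsilon_k-x,t)^2\le Ct^\alpha\qquad(|x|\le b,\ 0\le t\le2b). \tag{A.7}$$

This is immediate under C2. Under C1, use $\operatorname{osc}(x,t)^2\le\int_{x-t}^{x+t}|\psi''|$ and the bound on the density. We obtain

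$$E_k\xi_k^2\le C(|V_k|+h)^\alpha,\qquad|E_k\xi_k|\le C(V_k^2+h). \tag{A.8}$$

The first bound follows from (A.5) and (A.7). For the second, the bracket in (A.6) has conditional mean $\tilde f_k(t)V_k+O(V_k^2+h)$, where $\tilde f_k$ is the conditional density of $\varepsilon_k$. The leading term integrates to zero, since $\psi''$ is odd and $\tilde f_k$ is even.

We now prove that, for every nonrandom unit vector $v\in\mathbb R^n$,

$$E_*|X^T(\xi\circ v)|^2\le Ch^{1+\alpha/2}. \tag{A.9}$$

Write $\xi_k=E_k\xi_k+\Delta_k\xi_k$, where $\Delta_k=I-E_k$. By (A.5) and (A.8), the conditional means contribute $O(h^2)$. The centered parts contribute

$$\sum_{k,l}v_kv_l\Pi_{kl}\,E_*(\Delta_k\xi_k)(\Delta_l\xi_l),$$

and the diagonal of this sum is $O(h^{1+\alpha/2})$. The $\Delta_k$ are commuting orthogonal projections, so for $k\ne l$,

$$E_*(\Delta_k\xi_k)(\Delta_l\xi_l)=E_*(\Delta_l\xi_k)(\Delta_k\xi_l). \tag{A.10}$$

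Whatever the values of $\varepsilon_k$ and $\varepsilon_l$, the number $\chi(u_l)$ is within $Ch$ of $V_{lk}=\chi\{x_l^TT^{\{k,l\}}(0)\}$, which involves neither error. Hence

$$|\Delta_k\xi_l|\le\operatorname{osc}(\varepsilon_l-V_{lk},Ch).$$

This bound does not involve $\varepsilon_k$, and by (A.7) its second moment is at most $Ch^\alpha$.

For the other factor, replace $\varepsilon_l$ by a conditionally independent copy in (A.6). The $E_k$-probability that the first indicator changes is at most $C$ times the change in $V_k(\psi(t))$. Jensen's inequality gives

$$E_*(E_k|\Delta_l\xi_k|)^2\le Cg_{kl}^2,\qquad g_{kl}^2=\int|\psi''(t)|\,E_*\operatorname{Var}_lV_k(\psi(t))\,dt.$$

By the Poincaré inequality and the Lipschitz bound on $V_k(w)$, we have $\sum_{l\ne k}g_{kl}^2\le Ch$. Integrating first over $\varepsilon_k$, we see that (A.10) is at most $Ch^{\alpha/2}g_{kl}$ in absolute value. The off-diagonal sum is therefore bounded by

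$$Ch^{\alpha/2}\Big(\sum_{k\ne l}v_k^2g_{kl}^2\Big)^{1/2}\Big(\sum_{k\ne l}v_l^2\Pi_{kl}^2\Big)^{1/2}\le Ch^{1+\alpha/2}.$$

This proves (A.9).

**Step 4: Approximating the gradient.** Put

$$v=Xa,\qquad y_l=\sum_{k\ne l}\Pi_{lk}\eta_kv_k,\qquad\zeta=v/\gamma-y/\gamma^2.$$

Neither $y_l$ nor $\zeta_l$ involves $\varepsilon_l$, and $a^T(L+Q)=\sum_l\zeta_l\psi(\varepsilon_l)$. Unconditionally, the $\eta_k$ are independent, bounded and centered. Hence

$$\sum_l(Ey_l^4)^{1/2}\le C\sum_{k,l}\Pi_{lk}^2v_k^2\le Ch,\qquad E|X^T(\eta\circ y)|^2\le2\sum_{k\ne l}h_l\Pi_{lk}^2v_k^2\le2h^2. \tag{A.11}$$

For any $\bar\zeta$ in the column space of $X$,

$$z-\bar\zeta=XH^{-1}X^T(v-d\circ\bar\zeta). \tag{A.12}$$

Take $\bar\zeta=v/\gamma-\Pi(\eta\circ v)/\gamma^2$. Then $|\bar\zeta-\zeta|\le Ch$ and $X^T(v-\gamma\bar\zeta)=X^T(\eta\circ v)/\gamma$. Moreover, $d_k=\gamma+\eta_k+\xi_k+\vartheta_k$ with $|\vartheta_k|\le1\{|u_k|>b/2\}$. Substitution in (A.12) gives

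$$|z-\zeta|\le C\{h+|X^T(\eta\circ y)|+|X^T(\xi\circ v)|+|\xi\circ y|+|\vartheta\circ\zeta|\}.$$

By (A.5), (A.8) and (A.11),

$$E_*|\xi\circ y|^2\le C\sum_kE_*\{y_k^2(|V_k|+h)^\alpha\}\le Ch^{1+\alpha/2}.$$

The tail bound for $u_k$ and (A.11) give $E_*|\vartheta\circ\zeta|^2\le Ce^{-c/h}$. Together with (A.9) and (A.11), these bounds yield

$$E_*|z-\zeta|^2\le Ch^{1+\alpha/2}. \tag{A.13}$$

**Step 5: The remainder.** Let $\varrho=\sup_{|a|=1}E(a^TR)^2$, which is finite by Step 2. Since $R$ is odd, $E(R\mid J)=0$. The Efron–Stein inequality, applied given $J$, shows that

$$E(a^TR)^2\le\sum_lE_*\operatorname{Var}_l(a^TR).$$

Put $S_l=\gamma^{-1}\sum_{k\ne l}\Pi_{lk}\psi(\varepsilon_k)$. Up to a term that does not involve $\varepsilon_l$, the variable $a^TR$ is the sum of

$$G_l=a^TT-\zeta_l\psi(e_l)\quad\text{and}\quad K_l=\zeta_l\{\psi(e_l)-\psi(\varepsilon_l)\}+\gamma^{-1}v_lS_l\psi'(\varepsilon_l).$$

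Since $\partial e_l/\partial\varepsilon_l=1+O(h)$, (A.3) gives $|\partial G_l/\partial\varepsilon_l|\le|z_l-\zeta_l|+Ch|\zeta_l|$. The Poincaré inequality and (A.13) imply $\sum_lE_*\operatorname{Var}_lG_l\le Ch^{1+\alpha/2}$.

Next, by (A.5),

$$K_l=\frac{v_l}\gamma\{\psi(\varepsilon_l-V_l)-\psi(\varepsilon_l)+V_l\psi'(\varepsilon_l)\}+\frac{v_l}\gamma(S_l-V_l)\psi'(\varepsilon_l)+O(|y_lV_l|+h|\zeta_l|).$$

The expression in braces is bounded by $|V_l|\operatorname{osc}(\varepsilon_l,|V_l|)$, so its second moment is $O(h^{1+\alpha/2})$. The second moments of the last term sum to $O(h^2)$, by (A.5) and (A.11). For the middle term, write

$$V_l-S_l=x_l^T(Q+R)+\{\chi(u_l)-u_l\}+O(h).$$

Here $E(x_l^TQ)^2\le Ch^2$, by (3.4) for one column. Also $E(x_l^TR)^2\le h\varrho$ and $E_*\{\chi(u_l)-u_l\}^2\le CE_*u_l^4\le Ch^2$. Collecting the bounds, we find

$$\varrho\le Ch^{1+\alpha/2}+Ch\varrho.$$

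For small $h$ this gives (3.1). ∎

## APPENDIX B

*Proof of Theorem 4.1.* We keep the notation and the smoothing convention of appendix A. The set $J$ and the event $\mathcal G$ do not depend on $s$. If $h\ell$ is small enough, then $P(\mathcal G^c)\le N^{-3}$.

**Step 1: A fixed scale.** Choose $t=C(h\ell)^{1/2}\le b/4$ so that the right side of (A.4) is at most $N^{-3}$. The variable $W=a^T\{T(s)-L(s)\}$ is odd, and

$$\partial W/\partial\varepsilon_l=\psi'(e_l)(z_l-v_l/\gamma)+v_l\xi_l/\gamma.$$

Thus $|\nabla W|\le C$ on $\mathcal G$. If also $\max_k|u_k|\le t$, then (A.12) with $\bar\zeta=v/\gamma$ gives

$$|\nabla W|^2\le C|X^T(\eta\circ v)|^2+C\sum_kv_k^2\operatorname{osc}(\varepsilon_k,t)^2.$$

The norm $|X^T(\eta\circ v)|$ has mean at most $h^{1/2}$, and changes by at most $h^{1/2}|v_k|$ when $\varepsilon_k$ changes. The last sum has independent terms in $[0,h]$, and by (A.7) its mean is at most $Ct^\alpha$. The bounded differences inequality and Bernstein's inequality therefore give $|\nabla W|\le Ct^{\alpha/2}$ on $\mathcal G$, outside an event of probability $CN^{-3}$.

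The Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) states that

$$E\Psi(G)\le E\Psi(\tfrac\pi2|\nabla G|Z')$$

for convex $\Psi$ and a centered Lipschitz function $G$ of a standard normal vector, where $Z'$ is an independent standard normal variable. Apply it given $J$, through the representation in Step 1 of appendix A. Take $\Psi(x)=(|x|-x_0)_+$, where $x_0=C\ell^{1/2}t^{\alpha/2}$ with $C$ large. This gives $E_*\Psi(W)\le CN^{-3}$. Since $x_0\ge N^{-1/2}$,

$$P(\mathcal G,\ |W|>2x_0)\le CN^{-2}.$$

By (3.6) and Hoeffding's inequality, we also have $|a^T\{L(s)-L(1)\}|\le C|s-1|\ell^{1/2}$ outside an event of probability $N^{-2}$.

**Step 2: All scales.** Apply Step 1 to every column and contrast, at each point of a grid of mesh $1/n$ in $[1/2,2]$. The exceptional events have total probability at most $C/N$. Strong convexity and $|\psi_s-\psi_{s'}|\le C|s-s'|$ give $|T(s)-T(s')|\le Cn^{1/2}|s-s'|$. Moving to the nearest grid point thus changes $T$ by at most $Cn^{-1/2}\le Ch^{1/2}$. It follows that $\max_k|u_k|\le b/2$ for all $s$. Hence $T(s)$ is the unique solution of (2.1), and the stated bound holds. ∎

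## APPENDIX C

*Proof of Theorem 5.1.* The contrast will involve only the first cell, and it need not involve all the responses. We may therefore assume that $r=1$, $h=1/n$, and $c\le pn^{-1-\alpha/2}\le C$. Let $S=p^{-1/2}\sum_jB_j(1)$ and $\omega=\gamma^{-2}\int\psi^2dF$.

**Step 1: Reduction.** Each row receives an independent state $\theta_k\in\{-1,0,1\}$. The states have a common symmetric law with $nE\theta_1^2\to\infty$. Given $\theta_k$, the entries of the row are independent with law $F_{\theta_k}$. We shall choose these laws so that their mixture is $F$, $F_{-\theta}$ is the reflection of $F_\theta$, and $\int\psi\,dF_\theta=0$ for each $\theta$. The row is then centrally symmetric and $\Omega=\omega I$. Assumption A2 follows from Hoeffding's inequality, applied given the state.

Let $\Theta=(\theta_1,\dots,\theta_n)$ and $\mu=E(R_1\mid\Theta)$. Given $\Theta$, the $R_j$ are independent and identically distributed. By Theorem 3.1 and (3.4),

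$$S=p^{-1/2}\sum_jL_j+p^{1/2}\mu+o_P(1),\qquad pE\mu^2\le C.$$

Given $\Theta$, the first term is a sum of independent centered variables of size $O\{(np)^{-1/2}\}$, and its variance tends to $\omega$ in probability. Hence

$$Ee^{itS}=e^{-\omega t^2/2}Ee^{itp^{1/2}\mu}+o(1).$$

Suppose that (3.3) holds. Then $p^{1/2}\mu\to0$ in probability. The variable $Z=(nE\theta_1^2)^{-1/2}\sum_k\theta_k$ has bounded fourth moment, so $p^{1/2}\mu Z$ is uniformly integrable, and

$$p^{1/2}E(R_1Z)=p^{1/2}E(\mu Z)\to0. \tag{C.1}$$

Let $\tau$ be the midpoint of the set of roots of $\sum_k\psi(\varepsilon_{k1}-t)=0$, truncated at $\pm b$. Outside an event of exponentially small probability, $R_1=n^{1/2}\tau-L_1-Q_1$. Both sides have $L^2$ norm $O(n^{1/2})$, and $E(L_1+Q_1\mid\Theta)=0$. With $g(x)=nE(\tau\mid\varepsilon_{11}=x)$, Hölder's inequality therefore gives

$$E(R_1Z)=(E\theta_1^2)^{-1/2}E\{\theta_1g(\varepsilon_{11})\}+o(1/n).$$

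The function $g$ is odd and nondecreasing, and does not depend on the choice of the $F_\theta$. To contradict (C.1), it is enough to arrange that

$$E\{\theta_1g(\varepsilon_{11})\}\ge cn^{-(2+\alpha)/4}(E\theta_1^2)^{1/2}. \tag{C.2}$$

**Step 2: Huber's score.** Put $w=n^{-1/2}$ and $I_1=[k_0,k_0+w]$. Let $I_2$ be the interval with left endpoint $k_0+2w$ and the same probability $q=F(I_1)$, which is of order $w$. Define

$$\mathcal A_1=I_2\cup(-I_1),\qquad\mathcal A_{-1}=-\mathcal A_1,\qquad\mathcal A_0=\mathbb R\setminus(\mathcal A_1\cup\mathcal A_{-1}).$$

Give the state $\theta$ probability $F(\mathcal A_\theta)$, and let $F_\theta=F(\cdot\mid\mathcal A_\theta)$. The requirements of Step 1 hold, since $\psi=k_0$ on $I_1\cup I_2$. Moreover $E\theta_1^2=4q$, and

$$E\{\theta_1g(\varepsilon_{11})\}\ge2q\{g(k_0+2w)-g(k_0+w)\}.$$

Consider the event

$$\sum_{k\ge2}\psi(\varepsilon_{k1}-2w)>k_0,\qquad\sum_{k\ge2}\psi(\varepsilon_{k1}-b/2)<-k_0.$$

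The first sum has mean at least $-2n^{1/2}$ and variance of order $n$. The second inequality holds with probability tending to one. By the central limit theorem, the event has probability at least $c$.

On this event, the midpoint root $t_1$ corresponding to $\varepsilon_{11}=k_0+w$ lies in $[2w,b/2]$. Raising $\varepsilon_{11}$ to $k_0+2w$ increases the score sum at $t_1$ by exactly $w$. That sum is $n$-Lipschitz in $t$, so $\tau$ increases by at least $w/n$. Off the event, $\tau$ does not decrease. Therefore $g(k_0+2w)-g(k_0+w)\ge cw$. Since $q^{1/2}w$ is of order $n^{-3/4}$, (C.2) follows.

**Step 3: Smooth scores.** Let $t_0$ be the midpoint root computed from observations $2,\dots,n$, and put

$$D_i=n^{-1}\sum_{k\ge2}\psi^{(i)}(\varepsilon_{k1}-t_0)\qquad(i=1,2).$$

Let $\mathcal E$ be the event that $|t_0|$, $|D_1-\gamma|$ and $|D_2|$ are all at most $n^{-1/2}\log n$. It is invariant under a change of sign of the sample. Since $\int\psi''dF=0$, Hoeffding's inequality and the Lipschitz continuity of $\psi'$ and $\psi''$ give $P(\mathcal E^c)=O(n^{-5})$.

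On $\mathcal E$, uniformly in $\varepsilon_{11}=x$, Taylor's formula gives $\tau-t_0=O(1/n)$ and $nD_1(\tau-t_0)=\psi(x-\tau)+O(n^{-3/2}\log n)$. Expanding once more,

$$n(\tau-t_0)=\frac{\psi(x)-t_0\psi'(x)}{D_1}+\frac{t_0^2\psi''(x)}{2\gamma}-\frac{\psi(x)\psi'(x)}{n\gamma^2}+o(1/n).$$

The variables $t_0$ and $t_0/D_1$ are odd, so their expectations over $\mathcal E$ vanish. Theorem 3.1 implies $nE(t_0^2;\mathcal E)\to\omega$. Hence, for some numbers $c_n$ and uniformly in $x$,

$$g(x)=c_n\psi(x)+n^{-1}\rho(x)+o(1/n),\qquad\rho=\frac{\omega\psi''}{2\gamma}-\frac{\psi\psi'}{\gamma^2}.$$

The function $\rho$ is not a multiple of $\psi$ in $L^2(F)$. Indeed, $\rho=0$ and $\psi\ne0$ on $(k_0,M)$, so the multiple would have to be zero. Then $\psi'$ would solve the linear equation $y'=2\psi y/(\gamma\omega)$ on $[-M,M]$ and vanish at $k_0$. It would thus vanish identically, contrary to C1.

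Subtract from $\rho$ its $L^2(F)$ projection on $\psi$, and multiply by a positive constant to obtain an odd function $\rho_0$ with $|\rho_0|\le1$. Let $\theta_1=\pm1$ with equal probabilities, and let $dF_{\pm1}=(1\pm\rho_0)\,dF$. The requirements of Step 1 hold, and for large $n$,

$$E\{\theta_1g(\varepsilon_{11})\}=\int g\rho_0\,dF=n^{-1}\int\rho\rho_0\,dF+o(1/n)\ge c/n.$$

This is (C.2) with $\alpha=2$. ∎
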